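# IDENTIFYING ATTRIBUTE FACTORS BY INVERTING A LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute-guided generation relies on each learned latent coordinate tracking the factor behind one attribute. The main theorem of *Attribute-Guided Image Generation with Causally Disentangled Representation* gives such a guarantee through a Jacobian calculation. We replace that calculation with a few lines. The likelihood ratio between two labels that differ in one attribute is determined by the data, and in each model it is a one-to-one function of that attribute's factor. One hypothesis needs correcting. The printed regularity condition compares two mechanisms at equal noise values, and we show by counterexample that the theorem is then false. We prove the full conclusion with the comparison made at equal latent values, which is the condition the original proof uses. We also determine exactly how far this condition can be weakened.

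## 1 INTRODUCTION

A generative model can reproduce a labeled image distribution and still mix up the factors that produced it. Identifiability results say when this is impossible. Theorem 1 of Anonymous (n.d.), hereafter the *source paper*, treats models in which each binary attribute selects one of two mechanisms for a scalar latent factor. It asserts that any such model that fits the data recovers each factor up to an invertible map.

The proof in its Appendix F raises two issues: **unnecessary machinery** and **a misstated hypothesis**.

First, the proof builds a map between the two latent spaces, changes variables, and cancels a Jacobian determinant. It then differentiates to show that off-diagonal Jacobian entries vanish, and obtains invertibility from a rank argument. None of these steps is needed.

Second, the proof requires two densities to have different logarithmic derivatives at the same point. The printed assumption A3 compares them at two points that are generally different. The printed statement is in fact false, so no proof can establish it verbatim.

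**Our Contribution.** We prove the theorem under the condition its original proof uses, which we call A3\*. The other hypotheses are unchanged and the conclusion is not weakened. The argument is the identity

$$r_i(z_i)=\frac{dP^1}{dP^0}(\mathbf x)=\tilde r_i(\tilde z_i). \tag{1}$$

Here $P^0,P^1$ are the image distributions with attribute $i$ off and on. The functions $r_i,\tilde r_i$ are the one-dimensional likelihood ratios of the true and estimated factors. Both are one-to-one, so the required transformation is $r_i^{-1}\circ\tilde r_i$.

Separately from this proof, we give a counterexample to the printed statement and a necessary and sufficient condition for its conclusion.

## 2 RELATED WORK

**Nonlinear ICA.** Independent factors cannot in general be recovered from a nonlinear mixture (Hyvärinen & Pajunen, 1999). Auxiliary variables can restore identifiability (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Reading latent information from the log-odds between environments is an established idea (Hyvärinen & Morioka, 2016; Buchholz et al., 2023).

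**Interventional Causal Representation Learning.** Flipping one attribute is a single-node intervention, so the closest results are those of Wendong et al. (2023) and von Kügelgen et al. (2023). Condition A3\* comes from this literature. It is the everywhere form of the *interventional discrepancy* assumption of Wendong et al., who impose it almost everywhere. These works also treat dependent factors, and their proofs differentiate a change-of-variables identity. Varıcı et al. (2024) use score differences transported by Jacobians. The local rotation in our Appendix B goes back to Hyvärinen & Pajunen (1999), and Wendong et al. use it to show that identifiability can fail without discrepancy.

**Likelihood Ratios and Sufficiency.** It is classical that the likelihood ratio is a minimal sufficient statistic for a pair of distributions (Halmos & Savage, 1949; Bahadur, 1954). Our proof is an elementary instance of this principle, which also appears in the identifiability analysis of Sahani (2026). The equality of the outer terms in Eq. (1) is not new. The source paper reaches it midway through its proof. Yi et al. (2026) prove a general measurable version by first constructing a map between latent spaces, and then combine it with model-specific rigidity arguments. Our simplification is to obtain the equality directly on the observation space and to finish by inverting it. No result of these papers is used in our proofs.

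## 3 IDENTIFIABILITY FROM LABEL CONTRASTS

We fix the model, explain the correction to A3, and state the guarantee.

### 3.1 MODELS AND THEIR DENSITIES

**Data generating process.** Given an observed label $\mathbf T\in\{0,1\}^m$, let

$$z_i=f_i^{T_i}(\epsilon_i)\in\mathbb R,\qquad \mathbf x=g(\mathbf z_c,z_1,\dots,z_m). \tag{2}$$

As in the source paper's proof, $\mathbf z_c,\epsilon_1,\dots,\epsilon_m$ are independent given $\mathbf T$, with laws that do not depend on $\mathbf T$. The entries of $\mathbf T$ may be arbitrarily dependent.

Each $\epsilon_i$ has a smooth positive density $p_{\epsilon_i}$ on $\mathbb R$. Each $f_i^t$ is a $C^2$-diffeomorphism onto an open interval $I_i^t$. When $T_i=t$, the factor $z_i$ therefore has a density $p_i^t$ that is positive and $C^1$ on $I_i^t$, vanishes elsewhere, and satisfies

$$p_i^t\circ f_i^t=p_{\epsilon_i}/|(f_i^t)'|. \tag{3}$$

Put $I_i=I_i^0\cup I_i^1$. The generator $g$ is a $C^2$-diffeomorphism from $\mathcal Z=\mathbb R^d\times\prod_i I_i$ onto its image. We write $z_i(\mathbf x)$ for the $z_i$-coordinate of $g^{-1}(\mathbf x)$.

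**Estimation model.** A second model of the same form is marked with tildes. It *matches the data* if it gives the same law of $\mathbf x$ for each observed label. This is the meaning used in Eqs. (11) and (12) of the source paper.

### 3.2 CORRECTING THE REGULARITY CONDITION

Let $s_i^t=(\log p_i^t)'$. Multiplying Eq. (3) by the constant sign of $(f_i^t)'$ and differentiating gives

$$\left(\frac{p_{\epsilon_i}}{(f_i^t)'}\right)'=p_{\epsilon_i}\cdot(s_i^t\circ f_i^t).$$

The printed assumption requires the left sides for $t=0$ and $t=1$ to differ everywhere. It is thus equivalent to

$$s_i^1\big(f_i^1(\epsilon)\big)\ne s_i^0\big(f_i^0(\epsilon)\big)\quad\text{for every }\epsilon\in\mathbb R. \tag{A3}$$

The original proof invokes this inequality once, to conclude that $p_i^0(p_i^1)'-p_i^1(p_i^0)'$ is nonzero at each latent value. Having divided by the densities, it also treats them as positive at each latent value. What it uses is therefore

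$$I_i^0=I_i^1\quad\text{and}\quad s_i^1(z)\ne s_i^0(z)\quad\text{for every }z\in I_i. \tag{A3*}$$

It passes from one condition to the other by substituting both $z_i=f_i^0(\epsilon_i)$ and $z_i=f_i^1(\epsilon_i)$ with the same $\epsilon_i$, which is not valid in general. Section 4 shows that neither condition implies the other.

### 3.3 THE IDENTIFIABILITY GUARANTEE

Condition A3\* says that the likelihood ratio $r_i=p_i^1/p_i^0$ has nonzero derivative throughout an interval. Knowing $r_i(z_i)$ is then the same as knowing $z_i$.

**Theorem 1** (Recovery of attribute factors (Informal)). *Suppose that two models of the form (2) satisfy A3\* and produce the same labeled data. Suppose also that each attribute is the only difference between some two observed labels. Then each true factor $z_i$ is an invertible function of its estimate $\tilde z_i$ alone, namely $z_i=r_i^{-1}(\tilde r_i(\tilde z_i))$.*

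Appendix A contains the formal statement and the whole proof.

Appendix B settles the remaining cases when $\mathbf z_c$ has a smooth positive density and the generators have the same image. In that setting the factors are identifiable exactly when, for every $i$, the densities $p_i^0,p_i^1$ are linearly independent on every open subinterval of $I_i$.

## 4 EXAMPLES

Section 4.1 gives a model that satisfies A3\* but not A3. Section 4.2 gives one that satisfies A3 and is not identifiable. Both have one attribute with both labels observed, and we drop the index $i$.

### 4.1 A GAUSSIAN SHIFT

Let $\epsilon\sim\mathcal N(0,1)$ and $f^t(\epsilon)=\epsilon+t$. Then $r(z)=e^{z-1/2}$, so A3\* holds. Whatever the generator, the factor is

$$z(\mathbf x)=\tfrac12+\log\frac{dP^1}{dP^0}(\mathbf x).$$

The printed A3 fails at every point, because both of its sides equal $-\epsilon$.

Indeed, A3 excludes every pair of increasing mechanisms that map onto $\mathbb R$. By Eq. (3), it would make $p^1\circ f^1-p^0\circ f^0$ strictly monotone. This difference would have constant sign and stay away from zero on a half-line. One of the two densities would then exceed a positive constant on a half-line, which is impossible.

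### 4.2 A COUNTEREXAMPLE TO THE PRINTED STATEMENT

Let $z_c,\epsilon$ be independent standard normal variables, and let $g$ be the identity. On $(1,\infty)$ define

$$p^0(z)=z^{-2},\qquad p^1=r\,p^0,\qquad r(z)=\begin{cases}c,&z\le2,\\ c\,(1+e^{-1/(z-2)}),&z>2,\end{cases}$$

where $c\in(\frac12,1)$ makes $p^1$ integrate to one. Let $F^t$ be the distribution function of $p^t$, and let $\Phi$ be that of $\epsilon$. The mechanisms $f^t=(F^t)^{-1}\circ\Phi$ are smooth diffeomorphisms from $\mathbb R$ onto $(1,\infty)$ and produce these densities. Thus assumptions A1, A2 and A4, listed in Appendix A, hold.

The function $F^0-F^1$ tends to zero at both ends of $(1,\infty)$. Its derivative $(1-r)p^0$ is first positive and then negative. Hence $F^0>F^1$, and so $f^1>f^0$. Since $r'\ge0$,

$$s^1(f^1(\epsilon))\ \ge\ -\frac{2}{f^1(\epsilon)}\ >\ -\frac{2}{f^0(\epsilon)}\ =\ s^0(f^0(\epsilon)).$$

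The printed A3 therefore holds for every $\epsilon$.

However, $p^1=c\,p^0$ on $(1,2)$. The rotation constructed in Appendix B then gives a second model with the same noise and mechanisms and a different diffeomorphic generator. It satisfies every printed hypothesis and matches the data under both labels. Yet $z$ is not almost surely equal to any function of $\tilde z$.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

Like the original theorem, our result concerns scalar factors and exactly matched distributions. It says nothing about finite samples or the convergence of adversarial training. It establishes the corrected statement, since the printed one is false.

With that correction, identifiability follows from the uniqueness of a density and Rolle's theorem. The proof also gives the transformation explicitly. Each attribute factor is a reparametrization of the log-odds of the optimal classifier between two labels that differ only in that attribute.

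## REFERENCES

Anonymous. Attribute-guided image generation with causally disentangled representation. Manuscript, n.d.

R. R. Bahadur. Sufficiency and statistical decision functions. *Annals of Mathematical Statistics*, 25:423–462, 1954.

S. Buchholz, G. Rajendran, E. Rosenfeld, B. Aragam, B. Schölkopf, and P. Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023. arXiv:2306.02235.

P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20:225–241, 1949.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

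M. Sahani. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199, 2026.

B. Varıcı, E. Acartürk, K. Shanmugam, and A. Tajer. General identifiability and achievability for causal representation learning. *AISTATS*, 2024. arXiv:2310.15450.

J. von Kügelgen, M. Besserve, L. Wendong, L. Gresele, A. Kekić, E. Bareinboim, D. M. Blei, and B. Schölkopf. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023. arXiv:2306.00542.

L. Wendong, A. Kekić, J. von Kügelgen, S. Buchholz, M. Besserve, L. Gresele, and B. Schölkopf. Causal component analysis. *NeurIPS*, 2023. arXiv:2305.17225.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

# Appendix

## SUMMARY OF THE APPENDIX

- Section A states Theorem 1 formally and proves it.
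- Section B proves the exact criterion and supplies the rotation used in Section 4.2. Theorem 1 does not depend on it.

## A PROOF OF THE IDENTIFIABILITY THEOREM

**Theorem 1** (Recovery of attribute factors (**Formal**)). *Let a true model and an estimation model of the form (2) both satisfy the following for $i=1,\dots,m$.*

- *A1 (Noise): $p_{\epsilon_i}$ is smooth and positive on $\mathbb R$.*
- *A2 (Invertibility): $g$, $f_i^0$ and $f_i^1$ are $C^2$-diffeomorphisms onto their images.*
- *A3\* (Regularity at equal latent values): $I_i^0=I_i^1$, and the derivative of $r_i=p_i^1/p_i^0$ has no zero on this interval.*
- *A4 (Label pairs): some two observed labels differ in entry $i$ and in no other entry.*

*If the estimation model matches the data, then $h_i=r_i^{-1}\circ\tilde r_i$ is a $C^1$-diffeomorphism from $\tilde I_i$ onto $I_i$, and*

$$z_i(\mathbf x)=h_i\big(\tilde z_i(\mathbf x)\big) \tag{4}$$

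*almost surely under every label. Moreover, Eq. (4) holds at every point of the support of the data at which both sides are defined.*

*Proof.* Fix $i$. Let $P^0,P^1$ be the laws of $\mathbf x$ under the two labels from A4, indexed by the value of $T_i$. The two latent laws are product measures that differ only in factor $i$, so the second is the first reweighted by $r_i(z_i)$. Since $z_i$ is a function of $\mathbf x$,

$$P^1(B)=\int_B r_i\big(z_i(\mathbf x)\big)\,dP^0(\mathbf x)\qquad\text{for every Borel set }B.$$

The estimation model has the same $P^0$ and $P^1$, so this also holds with the integrand $\tilde r_i(\tilde z_i(\mathbf x))$. A density is unique up to a null set, hence

$$r_i\big(z_i(\mathbf x)\big)=\tilde r_i\big(\tilde z_i(\mathbf x)\big)\qquad P^0\text{-almost surely}. \tag{5}$$

By A3\* and Rolle's theorem, $r_i$ and $\tilde r_i$ are one-to-one, and so are $C^1$-diffeomorphisms onto open intervals. These intervals coincide, since each is the interior of the support of the random variable in Eq. (5). Applying $r_i^{-1}$ gives Eq. (4) $P^0$-almost surely.

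All labels give the same null sets, because $p_j^0$ and $p_j^1$ are positive on the same interval for each $j$. The last assertion follows because both sides of Eq. (4) are continuous and a set of probability one is dense in the support. $\square$

**Remark.** The original proof works with positive latent densities and generators that have the same image. In that setting the last assertion gives Eq. (4) at every point of the image, which is the original pointwise conclusion. Our proof uses no derivative of either generator and no density for $\mathbf z_c$. It does not assume that the generators have the same image or that $\mathbf z_c$ and $\tilde{\mathbf z}_c$ have the same dimension.

## B THE EXACT CONDITION FOR IDENTIFIABILITY

In this section both models satisfy A1, A2 and A4, and $\mathbf z_c,\tilde{\mathbf z}_c$ have smooth positive densities on $\mathbb R^d$ with $d\ge1$. Neither A3 nor A3\* is assumed. An estimation model is *admissible* if it matches the data and $\tilde g(\tilde{\mathcal Z})=g(\mathcal Z)$. The source paper uses equality of images when it forms $g^{-1}\circ\tilde g$.

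**Proposition 2** (Exact criterion). *The following are equivalent.*

1. *For each $i$, the densities $p_i^0,p_i^1$ are linearly independent on every nonempty open interval $J\subseteq I_i$.*
2. *For each admissible model and each $i$, there is a bijection $h_i:\tilde I_i\to I_i$ with $z_i(\mathbf x)=h_i(\tilde z_i(\mathbf x))$ throughout $g(\mathcal Z)$.*

*If condition 1 fails at $i$, there is an admissible model with the same latent laws and mechanisms in which, under some observed label, $z_i$ is not almost surely a function of $\tilde z_i$.*

*Proof.* **Suppose condition 1 holds.** Then $I_i^0=I_i^1$, since otherwise one density would vanish on an open subinterval of $I_i$. Also, $r_i$ is constant on no open interval.

For the label pair of attribute $i$, the laws $P^0,P^1$ have the same null sets. So do the two corresponding laws of $\tilde z_i$, and hence $\tilde I_i^0=\tilde I_i^1$. The derivation of Eq. (5) used only this part of A3\*. With $H=g^{-1}\circ\tilde g$, continuity therefore gives

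$$r_i\big(H_i(\tilde{\mathbf z})\big)=\tilde r_i(\tilde z_i)\qquad\text{for all }\tilde{\mathbf z}\in\tilde{\mathcal Z},$$

where $H_i$ is the $z_i$-coordinate of $H$.

Each slice $\{\tilde z_i=a\}$ is connected. Its image under $H_i$ is thus an interval on which $r_i$ is constant, and must be a single point $h_i(a)$. Since $H$ is a homeomorphism, $h_i:\tilde I_i\to I_i$ is continuous, open and surjective. A continuous open function on an open interval has no local extremum, so it is injective. This proves condition 2.

**Suppose condition 1 fails** for some $i$ and $J$. Shrink $J$ so that it lies in $I_i^t$ for some $t$, and put $q=p_i^t$. Both $p_i^0$ and $p_i^1$ are constant multiples of $q$ on $J$.

Write $\mathbf z_c=(w,\mathbf y)$ with $w\in\mathbb R$, let $p_c$ be its density, and fix $a\in J$. On $\mathbb R^d\times J$ use the coordinates $(u,\mathbf y,v)$, where

$$u=\int_0^w p_c(b,\mathbf y)\,db,\qquad v=\int_a^{z_i}q(b)\,db.$$

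This change of coordinates is a $C^2$-diffeomorphism onto an open set $U$ containing the origin, with Jacobian determinant $p_c\,q$. Under every label, the law of $(\mathbf z_c,z_i)$ restricted to $\mathbb R^d\times J$ therefore becomes a constant multiple of Lebesgue measure on $U$.

Choose a closed ball in $U$ of radius $\delta>0$ about the origin. Choose a smooth function $\theta$ that equals $\pi/2$ near $0$ and vanishes on $[\delta^2,\infty)$. Keeping $\mathbf y$ fixed, rotate $(u,v)$ through the angle

$$\theta(u^2+v^2+\|\mathbf y\|^2).$$

This map is smooth, is the identity outside the ball, and is inverted by using $-\theta$. For fixed $\mathbf y$ it rotates each circle about the origin rigidly, so it preserves Lebesgue measure.

Return to the original coordinates, extend the map by the identity, and leave the other factors unchanged. The result is a $C^2$-diffeomorphism $\tau$ of $\mathcal Z$ that preserves the latent law under every label. Keeping the latent laws and mechanisms and setting $\tilde g=g\circ\tau$ thus gives an admissible model, with $\mathbf z=\tau(\tilde{\mathbf z})$.

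On a small box around $(\tilde{\mathbf z}_c,\tilde z_i)=(\mathbf 0,a)$ the rotation is a quarter turn, so $v=\tilde u$. There $z_i$ is strictly increasing in $\tilde w$ when $\tilde{\mathbf y}$ and $\tilde z_i$ are held fixed. The box carries a positive density under the label from A4 with $T_i=t$. By Fubini's theorem, $z_i$ is not almost surely a function of $\tilde z_i$ under that label. In particular, condition 2 fails. $\square$
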